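# Stabilizability of focal activity in neural fields from sparse shells

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pathological neural activity often starts at a focus, and one would like to suppress it by stimulating little tissue. We ask which control sets can stabilize a compactly supported perturbation of an Amari-type neural field on $\mathbb R^d$, when the rest state is linearly unstable and the control is square integrable. For the Gaussian and Mexican hat kernels and transfer functions such as $\tanh$, we show that no nonzero perturbation of this kind can be made to decay exponentially from a bounded set, even one that contains the focus. For the linearized field with a kernel of Gaussian type, we determine how sparse a union of concentric shells of fixed width may be. With the radii $r_n$ measured in kernel widths, every compactly supported state is open-loop stabilizable if $\limsup r_n^{-2}\log r_{n+1}<8$, and no nonzero one is if this quantity exceeds $8$. At the threshold we compute the radius of the protected ball. If the control starts after a positive delay, the critical growth of $r_{n+1}$ drops to the order $r_n^2\log r_n$.

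## I. Introduction

Neural field equations, which go back to Amari [1], model the activity $a(t;x)$ of a sheet of neurons coupled through a spatial kernel. With an input $u$ confined to a measurable set $E\subseteq\mathbb R^d$, the equation reads

$$\partial_t a+\alpha a-\mu\,k*f(a)=\mathbf 1_Eu,\qquad a(0)=a_0. \tag{1}$$

Here $\alpha>0$ is the decay rate, $\mu>0$ the coupling strength, $k$ the kernel and $f$ the transfer function, normalized by $f(0)=0$ and $f'(0)=1$. The standard example is $f=\tanh$ with a Gaussian or Mexican hat kernel. Writing $Ka=k*a$ and $B=-\alpha+\mu K$, the linearization at rest is

$$\partial_ta-Ba=\mathbf 1_Eu,\qquad a(0)=a_0. \tag{2}$$

We are interested in the unstable case $\mu\kappa^*>\alpha$, where $\kappa^*=\sup\operatorname{Re}\hat k$. Controls are square integrable in time and space.

One motivation for controlling (1) is the abatement of epileptic seizures [2]. Simulations suggest that acting on the core of a seizure alone may not suffice [3]. Controllability for $E=\mathbb R^d$ is studied in [4]. Bombach and Ragni [5] considered restricted control sets. Using a criterion from [6], they proved that (2) is stabilizable if $\mu\kappa^*<2\alpha$ and $E$ is thick, meaning that $E$ fills a fixed fraction of every cube of some fixed size. For radial kernels, thickness is also necessary for feedback stabilization in $L^2$, by a theorem of Alphonse and Martin [7, Theorem 2.1]; see also [8].

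The proof of necessity moves the initial state into larger and larger holes of $E$. It says nothing about activity that starts in a known bounded region. We therefore ask: *which control sets can stabilize a compactly supported initial state?*

For the local equation $\partial_ta-\Delta a-a=\mathbf 1_Eu$, one shell around the focus is enough. One steers the Dirichlet problem in a ball to zero [9] and multiplies the solution by a cutoff that varies only inside the shell. Neural fields behave differently. For kernels of Gaussian type (Definition II.1) we prove the following.

- No bounded set stabilizes any nonzero compactly supported state of (2). For the Gaussian and the Mexican hat, and a class of transfer functions containing $\tanh$, exponential stabilization is also impossible for (1).
- Very sparse unbounded sets suffice for (2). For concentric shells of fixed width and radii $r_n$, the threshold is $\log r_{n+1}\sim8r_n^2$, whatever the dimension and the coupling strength in the unstable range.
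- A reaction delay $\tau>0$ moves this threshold to $r_{n+1}\asymp\tau^{-1}r_n^2\log r_n$.

The closest results known to us concern null-controllability of the heat equation. Micu and Zuazua [10] and Dardé and Ervedoza [11] rule out individual initial states on a half-line with boundary control. Cannarsa, Martinez and Vancostenoble [12] control weighted initial data from certain unbounded sets of finite measure. We know of no earlier result for compactly supported states of (1) or (2) and non-thick control sets. The use of complex analysis to disprove controllability is familiar from [11] and [13]. Our use of the Poisson integral is the one behind sensitivity trade-offs for unstable plants with delay [14].

The main difficulty is to find out how the shells share the work. Heuristically, the activity that leaks across a distance $\ell$ in a short time $1/w$ has size $\exp(-\ell\sqrt{2\log w})$. A control of unit energy achieves an effect of at most $w^{-1/2}$ in that time, so every single shell fails for large $w$. A further shell of radius $s$ can take over the frequencies $w\gtrsim s$. It cannot take over lower ones, because its cost at the unstable frequencies is exponential in $s$. Equating the two sizes at $w=s$ gives $\log s=8\ell^2$. We make this precise by a harmonic measure estimate in one direction and a holomorphic partition of unity in the other.

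Section II collects notation and tools from complex analysis. Sections III and IV treat the linear and the nonlinear equation. Section V gives examples, and Section VI discusses the scope of the results.

## II. Preliminaries

### A. Notation and standing assumptions

We write $\|\cdot\|$ for the norm of $L^2=L^2(\mathbb R^d)$, $H^m$ for the Sobolev spaces, and $\mathbb B_r=\{|x|<r\}$. The Fourier transform is $\hat\varphi(\xi)=\int e^{-ix\cdot\xi}\varphi(x)\,dx$, and $m(D)$ is the multiplier with symbol $m$. States and controls are real-valued. Controls are understood to vanish outside $E$. For $\sigma\in\mathbb R$ and $w\in\mathbb C$ we set

$$\mathbb C_\sigma=\{\operatorname{Re}w>\sigma\},\qquad \eta(w)=\sqrt{2\log(2+|w|)}\ge1 .$$

**Definition II.1.** The kernel $k$ is of *Gaussian type* if $\hat k(\xi)=h(|\xi|^2)$, where either

- (K1) $h(z)=p(z)e^{-z/2}$ with a real polynomial $p$, or
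- (K2) $h(z)=p_1e^{-qz/2}-p_2e^{-z/2}$ with constants $p_1,p_2>0$ and $0<q<1$.

The Gaussian has $p=1$, the Mexican hat has $p(z)=z$, and (K2) is a difference of Gaussians with lateral inhibition. The unit of length is the standard deviation of the widest Gaussian.

Throughout, $k$ is of Gaussian type and

$$\beta:=\mu h,\qquad b^*:=\mu\kappa^*-\alpha>0 .$$

The semigroup $S_t=e^{tB}$ then has norm $e^{b^*t}$ on $L^2$.

**Definition II.2.** A *shell set* is a set
$$E=\bigcup_{n\ge1}\{r_n-\delta<|x|<r_n\},$$
where $\delta>0$, $r_1>1$ and $r_{n+1}\ge r_n+\delta$.

### B. Results from complex analysis

The first tool is a standard form of the two-constants theorem [15, Section 4.3].

**Theorem II.3.** *Let $\mathcal D\subseteq\mathbb C$ be a domain, $I\subset\mathcal D$ a nondegenerate compact interval and $J\subset\mathcal D$ a compact set. There are a compact $J'\subset\mathcal D$ and $\vartheta\in(0,1)$ such that every holomorphic $F$ on $\mathcal D$ satisfies*
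$$\sup_J|F|\le(\sup_I|F|)^{\vartheta}(\sup_{J'}|F|)^{1-\vartheta}.$$

In a half-plane we need to know how smallness propagates towards infinity.

**Lemma II.4.** *Let $\sigma\ge1$ and $X,Z\ge0$, and let $G$ be holomorphic near $\overline{\mathbb C_\sigma}$. Suppose that $\log|G|\le X\eta$ on $\overline{\mathbb C_\sigma}$ and $\log|G|\le X\eta-Z$ on $\sigma+i[-1,1]$. Then, for real $w\ge\sigma+1$,*
$$\log|G(w)|\le2X\eta(w)-\frac{Z}{2w}.$$

*Proof.* The function $G(w)/w$ is bounded, and $\log|w|$ is the Poisson integral of its boundary values. Hence $\log|G|$ is at most the Poisson integral of its boundary values. Since $\eta(w)^2\le2\log(3|w|)$, Jensen's inequality bounds the Poisson integral of $\eta$ at $w$ by $\sqrt{2\log(3w)}\le2\eta(w)$. The segment has harmonic measure $\frac2\pi\arctan\frac1{w-\sigma}\ge\frac1{2w}$. ∎

Next we recall the minimum modulus theorem [16, Chapter I, Theorem 11].

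**Theorem II.5.** *Let $\varphi$ be entire with $\varphi(0)=1$, and let $L>0$ and $0<\varepsilon<1$. In $\{|\rho|\le L\}$, outside discs whose radii sum to at most $4\varepsilon L$,*
$$\log|\varphi(\rho)|\ge-\Big(2+\log\frac{3e}{2\varepsilon}\Big)\log\max_{|z|=2eL}|\varphi(z)|.$$

We use the following consequence, obtained by moving the origin to a point where $\varphi\neq0$. Let $\varphi\not\equiv0$ be of exponential type, $L\ge1$ and $0<\ell\le L$. Then every curve in $\{|\rho|\le L\}$ of diameter at least $\ell$ contains a point where

$$\log|\varphi(\rho)|\ge-C_\varphi L\log(2L/\ell). \tag{3}$$

Finally, let $\mathcal H^2_\sigma$ be the Hardy space of holomorphic maps $U:\mathbb C_\sigma\to L^2$ with $\sup_{x>\sigma}\int\|U(x+iy)\|^2dy<\infty$. The Paley–Wiener theorem [17, Section 1.8] takes the following form.

**Theorem II.6.** *The transform $U(w)=\int_0^\infty e^{(\alpha-w)t}u(t)\,dt$ is an isomorphism from the space of complex-valued $u$ with $e^{-\omega t}u\in L^2((0,\infty);L^2)$ onto $\mathcal H^2_{\alpha+\omega}$.*

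## III. Stabilizability of the linear equation

We first define stabilizability for a single state. Fix a rate $\omega\in(-\alpha,b^*)$.

**Definition III.1.** A *focal state* is a compactly supported $a_0\in L^2$. It is *$\omega$-stabilizable with delay $\tau\ge0$* if there is a control $u\in L^2((0,\infty);L^2)$, vanishing for $t<\tau$, such that the solution of (2) satisfies
$$\sup_{t>0}e^{-\omega t}\|a(t)\|<\infty.$$
If $\tau=0$ we omit the delay.

For $\omega<0$ this is exponential open-loop stabilization. For $\omega>0$ it only asks that the control reduce the growth rate.

We call a constant *structural* if it depends only on $d,k,\alpha,\mu,\omega$. Other constants $C,c>0$ may depend on the data, but not on the variables $r,s,n,w$ below.

We need to describe the complex frequencies that are connected to the unstable real ones.

**Lemma III.2.** *Let $0<\sigma<\mu\kappa^*$, and let $\Omega$ be the union of the components of $\beta^{-1}(\mathbb C_\sigma)$ that meet $[0,\infty)$.*

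*(a) $\Omega$ lies in a half-strip $\{\operatorname{Re}z\le Y,\ |\operatorname{Im}z|\le Y\}$, in which $\beta'/\beta\to-1/2$ as $\operatorname{Re}z\to-\infty$.*

*(b) There is $N\ge1$ such that, for each $w\in\mathbb C_\sigma$, the equation $\beta(z)=w$ has exactly $N$ roots $z_j(w)$ in $\Omega$, counted with multiplicity. The polynomial $P_w(z)=\prod_j(z-z_j(w))$ is holomorphic in $w$. Moreover, $|z_j(w)|\le C\eta(w)^2$ and*
$$z_j(w)=-\eta(w)^2+O(\log\eta(w))\qquad(|w|\to\infty). \tag{4}$$

*(c) Let $\mathcal D$ be a component of $\{\rho:\operatorname{Re}\beta(\rho^2)>\sigma\}$ that meets $\mathbb R$. For some $\sigma_1>\max(\sigma,1)$ there is a map $\varrho$ into $\mathcal D$, holomorphic near $\overline{\mathbb C_{\sigma_1}}$, with*
$$\beta(\varrho(w)^2)=w,\qquad \varrho(w)=i\eta(w)+o(1)\quad(|w|\to\infty).$$

*Proof.* (a) In case (K1), choose $Y_0>0$ larger than the imaginary parts of the zeros of $p$. On $\{\operatorname{Im}z\ge Y_0\}$, the function $\beta$ has a continuous argument of the form $-\frac12\operatorname{Im}z+O(1)$. Every point of $\Omega$ in this half-plane is joined to the boundary line by a path in the half-plane on which $\operatorname{Re}\beta>0$. Along that path the argument varies by less than $\pi$. So $\operatorname{Im}z$ is bounded above on $\Omega$, and by symmetry also below.

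In case (K2), the interval $[\pi/q,3\pi/q]$ is longer than $2\pi$. It therefore contains a number $Y$ with $\cos(qY/2)\le0\le\cos(Y/2)$. Then $\operatorname{Re}\beta\le0$ on the lines $\operatorname{Im}z=\pm Y$, and $\Omega$ lies between them.

In any horizontal strip, $\beta\to0$ as $\operatorname{Re}z\to+\infty$. As $\operatorname{Re}z\to-\infty$, we have $\beta'/\beta\to-1/2$ and
$$\log|\beta(z)|=-\tfrac12\operatorname{Re}z+O(\log|z|). \tag{5}$$

(b) The nonempty set $\Omega$ is relatively closed in $\beta^{-1}(\mathbb C_\sigma)$. By (a) and (5), the map $\beta:\Omega\to\mathbb C_\sigma$ is therefore proper. The argument principle shows that the number of roots is constant and that their symmetric functions are holomorphic. The estimates follow from (5).

(c) Squaring maps $\mathcal D$ into $\Omega$, so $\rho\mapsto\beta(\rho^2)$ is a proper map of $\mathcal D$ onto $\mathbb C_\sigma$. Its critical values are bounded by (a). Over a half-plane far to the right it is thus a covering, and has a holomorphic right inverse $\varrho$. By (4), $\varrho=\pm i\eta+o(1)$, with a fixed sign by continuity. Since $\mathcal D$ is symmetric under conjugation, we may replace $\varrho(w)$ by $\overline{\varrho(\bar w)}$ to obtain the plus sign. ∎

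We can now state the main results. To a shell set we associate the extended real numbers

$$\Gamma=\limsup_{n\to\infty}\frac{\log r_{n+1}}{r_n^2},\qquad R_*=\liminf_{n\to\infty}\Big(r_n-\sqrt{\tfrac18\log r_{n+1}}\Big),\qquad \tau_*=\liminf_{n\to\infty}\frac{r_n^2\log r_n}{r_{n+1}} .$$

**Theorem III.3.** *Let $k$ be of Gaussian type, $b^*>0$ and $-\alpha<\omega<b^*$. Let $E$ be a shell set.*

*(a) If $0<R<R_*$, then every $a_0\in L^2$ supported in $\overline{\mathbb B_R}$ is $\omega$-stabilizable, with*
$$\|u\|_{L^2((0,\infty);L^2)}+\sup_{t>0}e^{-\omega t}\|a(t)\|\le C\|a_0\|$$
*and $C$ independent of $a_0$. In particular, if $\Gamma<8$, then $R_*=\infty$ and every focal state is $\omega$-stabilizable.*

*(b) If a focal state $a_0\ge0$ is $\omega$-stabilizable, then $|x|\le R_*$ on its support.*

*(c) If $\Gamma>8$, no nonzero focal state is $\omega$-stabilizable. The same is true if $E$ is any bounded set.*

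The conditions do not involve $\omega$. Thus in (a) every decay rate below $\alpha$ is available. In (c), every square integrable control leaves $\limsup t^{-1}\log\|a(t)\|$ at its uncontrolled value $b^*$.

**Theorem III.4.** *Under the same assumptions there are structural constants $c_\pm>0$ with the following properties.*

*(a) If $0<\tau<c_-\tau_*$, every focal state is $\omega$-stabilizable with delay $\tau$.*

*(b) If $\tau>c_+\tau_*$, no nonzero focal state is $\omega$-stabilizable with delay $\tau$.*

### A. The obstruction created by a gap

All negative statements follow from one estimate, which holds for arbitrary measurable $E$. Put $\omega_+=\max(\omega,0)$, and take $\mathcal D,\sigma_1,\varrho$ from Lemma III.2 with $\sigma=\alpha+(\omega_++b^*)/2$.

**Proposition III.5.** *Let the focal state $a_0$ be $\omega$-stabilizable from $E$ with delay $\tau\ge0$. Suppose that $r$ is sufficiently large, $s\ge8r$, and $E$ does not meet $\{r<|x|<s\}$. Then, for all unit vectors $\theta$ and all real $w\ge\sigma_1+1$,*

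$$|\hat a_0(\varrho(w)\theta)|\le Cr^{d/2}w^{-1/2}e^{r|\varrho(w)|-\tau w}+e^{C_1r\eta(w)-c_1s/w}. \tag{6}$$

*The constants $c_1,C_1>0$ are structural.*

*Proof.* *a) Decoupling.* Split the control as $u=u_1+u_2$, with $u_1$ supported in $\{|x|\le r\}$ and $u_2$ in $\{|x|\ge s\}$. Let $a_1$ solve (2) with data $(a_0,u_1)$, and let $a_2=a-a_1$. We may assume $\operatorname{supp}a_0\subset\mathbb B_r$.

For the two norms $\|e^{\pm|x|}\cdot\|$, the operator $B$ is bounded by $\Lambda=\alpha+\mu\|e^{|x|}k\|_{L^1}$. At time $T=s/(8\Lambda)$, Duhamel's formula therefore gives
$$\|e^{|x|}a_1(T)\|\le Ce^{r+s/8},\qquad \|e^{-|x|}a_2(T)\|\le Ce^{-s+s/8}.$$
We use the first bound outside $\mathbb B_{s/2}$. Inside, we use $a_1=a-a_2$ and the second bound. The Cauchy–Schwarz inequality yields
$$\|a_1(T)\|_{L^1}\le Cs^{d/2}e^{\omega_+T}. \tag{7}$$

*b) A function that is small on the real axis.* Define the entire function
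$$F(\rho)=\hat a_0(\rho\theta)+\int_0^Te^{(\alpha-\beta(\rho^2))t}\,\hat u_1(t;\rho\theta)\,dt .$$
For real $\rho$ it equals $e^{(\alpha-\beta(\rho^2))T}\hat a_1(T;\rho\theta)$. Fix a nondegenerate compact interval $I\subset\mathcal D\cap\mathbb R$. Since $\sigma-\alpha>\omega_+$, estimate (7) gives $|F|\le e^{-cs}$ on $I$ for large $r$, with $c$ structural.

For $\rho\in\mathcal D$ and $w=\beta(\rho^2)$, Cauchy–Schwarz in $x$ and $t$ gives
$$|F(\rho)-\hat a_0(\rho\theta)|\le Cr^{d/2}e^{r|\rho|}\,\frac{e^{-\tau(\operatorname{Re}w-\alpha)}}{\sqrt{\operatorname{Re}w-\alpha}} . \tag{8}$$
In particular, $|F(\rho)|\le e^{r(1+|\rho|)}$ on $\mathcal D$ for large $r$.

*c) Propagation of smallness.* Let $G=F\circ\varrho$. Then $\log|G|\le Cr\eta$ on $\overline{\mathbb C_{\sigma_1}}$. Theorem II.3, with $J=\varrho(\sigma_1+i[-1,1])$, gives $\log|G|\le Cr-cs$ on $\sigma_1+i[-1,1]$. These constants are structural. Lemma II.4 now bounds $|G(w)|$ by the last term of (6), and (8) completes the proof. ∎

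*Proof of Theorem III.3 (b) and (c).* Let $a_0$ be $\omega$-stabilizable. Fix a unit vector $\theta$ and put $\varphi(\rho)=\hat a_0(\rho\theta)$. This is an entire function of exponential type.

Fix $\varepsilon>0$, and let $w>0$ be such that $\eta=\eta(w)$ satisfies $r\le\eta\le\sqrt{2\log s}-\varepsilon$. Then $s/w\ge e^{\varepsilon\eta}$. For large $r$ we thus have $s\ge8r$, and the last term of (6) is at most $e^{-\eta^2}$. In the first term, $w^{-1/2}\le Ce^{-\eta^2/4}$ and $r|\varrho(w)|=r\eta+o(\eta)$. Hence, uniformly as $r\to\infty$,

$$\log|\varphi(\varrho(w))|\le\eta\Big(r-\frac\eta4+o(1)\Big)\qquad\text{for } r\le\eta\le\sqrt{2\log s}-\varepsilon . \tag{9}$$

We apply this with $r=r_n$ and $s=s_n:=r_{n+1}-\delta$.

For (b), let $R>R_*$. For some $\varepsilon>0$ and infinitely many $n$, we have $\sqrt{2\log s_n}\ge4(r_n-R)+\varepsilon$. Choosing $\eta=4(r_n-R)$ in (9) gives $|\varphi(\varrho(w))|\le e^{(R+o(1))\eta}$. On the other hand, $a_0\ge0$ and $\varrho=i\eta+o(1)$ imply
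$$\varphi(\varrho(w))=(1+o(1))\int a_0(x)e^{\eta\,\theta\cdot x}dx .$$
So $\theta\cdot x\le R$ on the support of $a_0$. Since $\theta$ and $R>R_*$ were arbitrary, (b) follows.

For (c), there is $\varepsilon\in(0,1)$ with $\sqrt{2\log s_n}\ge(4+3\varepsilon)r_n$ for infinitely many $n$. If $E$ is bounded, the same holds with the gaps $r_n=n$, $s_n=e^{n^3}$. By (9),
$$\log|\varphi(\varrho(w))|\le-\varepsilon r_n^2/2\qquad\text{for }(4+\varepsilon)r_n\le\eta\le(4+2\varepsilon)r_n .$$
These points $\varrho(w)$ form a curve of diameter at least $\varepsilon r_n/2$ in $\{|\rho|\le7r_n\}$. By (3), $\varphi\equiv0$. As $\theta$ was arbitrary, $a_0=0$. ∎

*Proof of Theorem III.4 (b).* Let $a_0$ be $\omega$-stabilizable with delay $\tau$, and keep the notation $\varphi$, $r=r_n$, $s=s_n$. Set $c_+=6(2C_1+1)/c_1$. For infinitely many $n$ we have $\tau s\ge c_+r^2\log r$.

Let $W=3r\sqrt{\log r}/\tau$ and $w\in[W,2W]$. Both $\eta(w)$ and $|\varrho(w)|$ equal $(\sqrt2+o(1))\sqrt{\log r}$. For large $n$, each term in (6) is therefore at most $e^{-r\sqrt{\log r}}$.

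The curve $\varrho([W,2W])$ lies in the disc of radius $L=2\sqrt{\log r}$. Far to the left in the half-strip of Lemma III.2 we have $|\beta'/\beta|\le1$, so
$$\log2\le|\varrho(2W)^2-\varrho(W)^2|\le2L\,|\varrho(2W)-\varrho(W)| .$$
Thus the curve has diameter at least $1/(3L)$. If $\varphi\not\equiv0$, then by (3) it contains a point with $\log|\varphi|\ge-CL\log(6L^2)$. This is impossible for large $n$, so again $a_0=0$. ∎

### B. Construction of the control

For the positive statements we may assume $\omega<0$. We now set $\sigma=\alpha+\omega$. It suffices to find $A,U\in\mathcal H^2_\sigma$ such that $U(w)$ vanishes outside $E$ and

$$(w-\mu K)A(w)=a_0+U(w). \tag{10}$$

Indeed, Theorem II.6 then provides a control $u$ with $e^{-\omega t}u\in L^2((0,\infty);L^2)$. By uniqueness of the Laplace transform, $A$ is the transform of the corresponding solution $a$. Both $e^{-\omega t}a$ and, by (2), its time derivative are square integrable, so $e^{-\omega t}\|a(t)\|$ is bounded. Taking real parts gives a real control.

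We first solve (10) with a single shell. In view of Theorem III.3 (c), this solution cannot have the required decay in $w$.

**Proposition III.6.** *There are structural constants $w_0\ge2\mu\|K\|$ and $C_2$ with the following property. Let $R,\delta>0$, let $r\ge r_0(R,\delta)$, and let $a_0$ be supported in $\overline{\mathbb B_R}$ with $\|a_0\|\le1$. Then (10) has a holomorphic solution $A_r,U_r:\mathbb C_\sigma\to L^2$, with $U_r(w)$ supported in $\{r-\delta\le|x|\le r\}$, such that*

$$\|A_r(w)\|+\|U_r(w)\|\le e^{C_2r}\qquad(|w|\le w_0), \tag{11}$$

$$\|U_r(w)\|\le C_\delta\,(r\eta)^{C_2}e^{-(r-R-\delta)\gamma}\qquad(|w|\ge w_0). \tag{12}$$

*In (12), $\eta=\eta(w)$ and $\gamma=\eta-\eta^{-1/2}\ge\eta/2$.*

*Proof.* In this proof the constants $C$ are structural and $r\ge1$.

*a) Reduction to a differential operator.* Apply Lemma III.2 with $\sigma/2$ in place of $\sigma$, and set
$$L_w=P_w(-\Delta),\qquad Q(z,w)=\frac{P_w(z)}{w-\beta(z)} .$$
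The function $Q$ is holomorphic near $[0,\infty)\times\mathbb C_{\sigma/2}$. Indeed, where the denominator vanishes we have $z\in\Omega$. On $\Omega$ we have $P_{\beta(z)}(z)=0$, so $Q$ is a difference quotient in $w$.

For fixed $w$, the numerator and denominator have the same zeros $z\ge0$, with the same multiplicities. So $Q$ does not vanish. Also $Q/z^N\to1/w$ as $z\to+\infty$. Hence $|Q(z,w)|\asymp(1+z)^N$ for $z\ge0$, locally uniformly in $w\in\mathbb C_{\sigma/2}$.

The multipliers $Q_w=Q(|D|^2,w)$ therefore form a holomorphic family of isomorphisms $H^{2N}\to L^2$, and
$$(w-\mu K)Q_w=L_w.$$

*b) A holomorphic right inverse on a ball.* We construct operators $T_w:L^2\to H^{2N}(\mathbb B_r)$, holomorphic in $w$, with
$$L_wT_wg=g\ \text{ in }\mathbb B_r,\qquad\|T_w\|\le e^{Cr\eta}. \tag{13}$$
On the frequencies $|\xi|^2>Y+1$ we divide $\hat g$ by $P_w(|\xi|^2)$. There each factor has modulus at least $(1+|\xi|^2)/(Y+2)$.

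For the remaining part of $g$, we take the Fourier transform in $(x_2,\dots,x_d)$ only. For each transversal frequency $\xi'$ with $|\xi'|^2\le Y+1$, we invert the ordinary differential operator $P_w(|\xi'|^2-\partial_1^2)$ with zero Cauchy data at $x_1=0$. The solution is holomorphic in $w$, because the coefficients are.

Up to sign, this operator is a product of $2N$ factors $\partial_1-\lambda$ with $|\lambda|\le C\eta$. The inverse of each factor has norm at most $re^{Cr\eta}$ on $L^2(-r,r)$. The derivatives $\partial_1^j$ with $j\le2N$ are combinations of partial products of the factors, with coefficients $O(\eta^{2N})$. The transversal derivatives act boundedly. This proves (13).

*c) Definition of the solution.* Let $m=\lceil r\rceil$ and $g_w=(\mu K/w)^ma_0$. Set
$$V_w=Q_w^{-1}\sum_{j=0}^{m-1}w^{-j-1}(\mu K)^ja_0+T_wg_w .$$
The operator $L_w$ maps the first term to $a_0-g_w$. So $L_wV_w=a_0$ in $\mathbb B_r$.

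Let $r>R+\delta$. Choose $\phi\in C_c^\infty(\mathbb B_r)$ equal to $1$ on $\mathbb B_{r-\delta}$, with derivatives bounded in terms of $\delta$. Then
$$A_r(w)=Q_w(\phi V_w),\qquad U_r(w)=[L_w,\phi]V_w$$
solve (10). The function $U_r(w)$ is supported in the shell. Its norm is at most $C_\delta\eta^{2N}$ times the $H^{2N}$-norm of $V_w$ on the shell.

*d) Estimates.* By (4), we can choose $w_0$ so that $|w|\ge w_0$ implies $\gamma\ge\eta/2$ and $\operatorname{Re}z_j(w)\le-\gamma^2-1$. For these $w$, the inverse $L_w^{-1}:L^2\to H^{2N}$ exists and is uniformly bounded, and
$$V_w=L_w^{-1}a_0+(T_w-L_w^{-1})g_w .$$
The second term has norm at most $e^{Cr\eta}(\mu\|K\|/|w|)^r$ in $H^{2N}(\mathbb B_r)$. Since $\log|w|\sim\eta^2/2$, this is at most $e^{-r\eta}$ after enlarging $w_0$.

For the first term, let $\zeta\in\mathbb C^d$ with $|\operatorname{Im}\zeta|\le\gamma$. Then $\operatorname{Re}(\zeta\cdot\zeta-z_j(w))\ge1+|\operatorname{Re}\zeta|^2$. Shifting the Fourier contour gives, for unit vectors $\theta$ and $|\nu|\le2N$,
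$$\|e^{\gamma\theta\cdot x}\partial^\nu L_w^{-1}a_0\|\le C\eta^{2N}\|e^{\gamma\theta\cdot x}a_0\|\le C\eta^{2N}e^{\gamma R}.$$
There are $O((r\eta)^d)$ unit vectors such that each $x$ in the shell satisfies $\gamma\theta\cdot x\ge\gamma(r-\delta)-1$ for one of them. Summing over these vectors proves (12).

Finally, $\overline{\mathbb C_\sigma}\cap\{|w|\le w_0\}$ is a compact subset of $\mathbb C_{\sigma/2}$. On it, (13) and the definition of $V_w$ give $\|A_r\|+\|U_r\|\le C_\delta e^{Cr}$. This proves (11) for large $r$. ∎

*Proof of Theorems III.3 (a) and III.4 (a).* Let $a_0$ be supported in $\overline{\mathbb B_R}$ with $\|a_0\|\le1$. We treat $\tau=0$ and $\tau>0$ together. If $\tau=0$, we decrease $\delta$ so that $R+\delta<R_*$, which only shrinks $E$. All estimates below are uniform in $a_0$.

*a) A holomorphic partition of unity.* For $M>0$ put
$$\Phi_M(t)=\sum_{j\ge1}\frac{M^jt^{j-1}}{j!\,(j-1)!},\qquad \chi_M(w)=e^{-M/w}\Big(1+\int_0^\tau e^{-wt}\Phi_M(t)\,dt\Big).$$
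For $\tau=0$ this is simply $e^{-M/w}$. The Laplace transform of $\Phi_M$ is $e^{M/w}-1$, so
$$1-\chi_M(w)=e^{-M/w}\int_\tau^\infty e^{-wt}\Phi_M(t)\,dt .$$
Hence $e^{\tau w}(1-\chi_M)$ is bounded on $\mathbb C_\sigma$.

The series gives $1+\int_0^\tau\Phi_M\le e^{2\sqrt{M\tau}}$ and $\Phi_M(\tau)\le Me^{2\sqrt{M\tau}}$. As $\Phi_M$ increases, integration by parts bounds the integral in $\chi_M$ by $2\Phi_M(\tau)/|w|$. Therefore, on $\mathbb C_\sigma$,

$$|\chi_M(w)|\le\exp\Big(2\sqrt{M\tau}-\frac{M\sigma}{|w|^2}\Big),\qquad|1-\chi_M(w)|\le\frac{3M}{|w|}e^{2\sqrt{M\tau}} . \tag{14}$$

Let $M_n=C_3r_n$ with $C_3=(C_2+2)w_0^2/\sigma$, and let $n_0$ be large. Define
$$\psi_{n_0}=1-\chi_{M_{n_0+1}},\qquad\psi_n=\chi_{M_n}-\chi_{M_{n+1}}\quad(n>n_0).$$
By (14), $\sum_{n\ge n_0}\psi_n=1$ on $\mathbb C_\sigma$. The transform of our control will be
$$U=\sum_{n\ge n_0}\psi_nU_{r_n}.$$
For $|w|\le w_0$ and $n>n_0$, estimates (11) and (14) give
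$$|\psi_n|\,(\|A_{r_n}\|+\|U_{r_n}\|)\le2e^{-r_n}. \tag{15}$$
For $|w|\ge w_0$ and $n\ge n_0$ we claim that
$$|\psi_n|\,\|U_{r_n}\|\le C|w|^{-1/2}e^{-c(r_n+\eta)} . \tag{16}$$

*b) Proof of (16) without delay.* Put $\ell=r_n-R-\delta$. Since $R+\delta<R_*$, there is $\varepsilon>0$ such that $\sqrt{2\log M_{n+1}}\le4(\ell-\varepsilon)$ for large $n$. By (14), $|\psi_n|\le6\min(1,M_{n+1}/|w|)$. Thus
$$|w|^{1/2}|\psi_n|\le6\min(|w|,M_{n+1})^{1/2}\le6e^{y^2/4},\qquad y=\min\big(\eta,\,4(\ell-\varepsilon)\big).$$
If $\eta\le\ell$, then $\gamma\ge\eta/2$ gives $y^2/4-\ell\gamma\le-\ell\eta/4$. If $\eta\ge\ell$, then
$$y^2/4-\ell\gamma\le\eta(\ell-\varepsilon)-\ell\eta+\ell\eta^{-1/2}\le-\varepsilon\eta+\eta^{1/2}.$$
In both cases the exponent is at most $-2c(r_n+\eta)$ for some $c>0$ and all large $n$. This absorbs the polynomial factor in (12) and proves (16).

*c) Proof of (16) with delay.* Set $c_-=1/(256C_3)$. For large $n$ we have $\tau r_{n+1}\le c_-r_n^2\log r_n$. Let $M\in\{M_n,M_{n+1}\}$. Then
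$$2\sqrt{M\tau}\le\tfrac18r_n\sqrt{\log r_n},\qquad M\le r_n^3 .$$
If $|w|^4\le\sigma^2M/(4\tau)$, then $|\chi_M|\le1$ by (14), and $|w|\le M$ for large $n$. Otherwise $\eta^2\ge\frac14\log r_n$ for large $n$, so that $2\sqrt{M\tau}\le r_n\eta/4$. In either case,
$$|1-\chi_M|\le3r_n^3\,|w|^{-1}e^{r_n\eta/4}.$$
Together with (12) and $\gamma\ge\eta/2$, this proves (16).

*d) Conclusion.* The function $|w|^{-1}e^{-2c\eta(w)}$ has uniformly bounded integrals over the vertical lines in $\mathbb C_\sigma$. Also $\sum e^{-cr_n}<\infty$. By (15) and (16), the series for $U$ converges uniformly and in $\mathcal H^2_\sigma$.

Define $A=\sum\psi_nA_{r_n}$ for $|w|<w_0$, and $A=(w-\mu K)^{-1}(a_0+U)$ for $|w|>\mu\|K\|$. Both expressions satisfy (10), so they agree on the overlap. The first is bounded by (15). The second has norm at most $2(1+\|U\|)/|w|$ for $|w|\ge w_0$. Hence $A\in\mathcal H^2_\sigma$.

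It remains to check the delay. Each function $e^{\tau w}\psi_nU_{r_n}$ is bounded, so $w^{-1}\psi_nU_{r_n}\in e^{-\tau w}\mathcal H^2_\sigma$. Let $u_n$ be the control with transform $\psi_nU_{r_n}$. By Theorem II.6, $\int_0^te^{\alpha t'}u_n(t')\,dt'=0$ for $t<\tau$. So every $u_n$, and therefore $u$, vanishes on $(0,\tau)$. ∎

## IV. Lack of stabilizability of the nonlinear equation

In (1), the term $\mu K(f(a)-a)$ is a source that is not confined to $E$ and that the control can influence. It might therefore remove the obstruction for bounded sets. We show that it does not for the Gaussian, $h(z)=e^{-z/2}$, and the Mexican hat, $h(z)=ze^{-z/2}$.

The analytic continuation must now follow the frequencies of fastest growth. For $y\in\mathbb R$ let
$$\lambda(y)=\max_{|\operatorname{Im}\rho|\le|y|}\operatorname{Re}\beta(\rho^2)-\alpha .$$
This is a continuous function with $\lambda\ge b^*$.

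**Lemma IV.1.** *For these two kernels there is a continuous curve $\rho_y=\xi(y)+iy$, $y\ge0$, with $\operatorname{Re}\beta(\rho_y^2)-\alpha=\lambda(y)$. As $y\to\infty$, we have $\xi(y)\to0$ and $\lambda(y)\ge ce^{y^2/2}$.*

*Proof.* By symmetry and the maximum principle, the maximum is attained at a point $\rho=\xi+iy$ with $\xi\ge0$. For the Gaussian, $\xi(y)=0$.

For the Mexican hat we show that the maximizer is unique. Continuity then follows, because the maximizers are locally bounded in $y$. For $y=0$ the maximizer is $\sqrt2$. Let $y>0$.

The argument of $h(\rho^2)$ is $2\arg\rho-\xi y$. It decreases strictly from $\pi$ and vanishes at one point $\xi_0\in(0,\pi/y)$. There
$$2\arg\rho=\xi_0y=\tfrac12|\rho|^2\sin(2\arg\rho),$$
so $|\rho|^2>2$. The modulus $|h(\rho^2)|=(\xi^2+y^2)e^{(y^2-\xi^2)/2}$ is therefore strictly decreasing for $\xi\ge\xi_0$. Since $h(-y^2)<0$, every maximizer lies in $(0,\xi_0]$. Evaluating at $\xi_0$ gives the lower bound for $\lambda$.

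At a maximizer, the real part of $\rho(\rho^2-2)e^{-\rho^2/2}$ vanishes. The argument of this expression is
$$\arg\rho+\arg(\rho-\sqrt2)+\arg(\rho+\sqrt2)-\xi y .$$
It decreases strictly from $3\pi/2$. It is positive on $(0,\xi_0]$, because there $\xi y\le2\arg\rho$ and $\arg(\rho-\sqrt2)>\arg\rho$. So it equals $\pi/2$ at every maximizer, which proves uniqueness. ∎

**Theorem IV.2.** *Let $k$ be the Gaussian or the Mexican hat, and let $b^*>0$. Let $f$ be globally Lipschitz, with $|f(v)-v|\le Cv^2$ for all $v$ and $f(v)\ne0$ for $v\ne0$. Let $E$ be bounded, $a_0$ focal and $u\in L^2((0,\infty);L^2)$. If the solution of (1) satisfies $\|a(t)\|\le Me^{\omega t}$ for some $M>0$ and $\omega<0$, then $a_0=0$.*

*Proof.* Let $g(v)=f(v)-v$, and let $\mathbb B_R$ contain $E$ and $\operatorname{supp}a_0$. Fix a unit vector $\theta$ and write $\|\varphi\|_y=\|e^{y\theta\cdot x}\varphi\|$.

*a) Weighted estimates.* The map $\varphi\mapsto-\alpha\varphi+\mu Kf(\varphi)$ is Lipschitz for $\|\cdot\|_y$, with constant $\Lambda(y)\le C(1+y^2)e^{y^2/2}$. Picard iteration and Gronwall's inequality show that $a$ is continuous in each of these norms, and that

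$$\|a(t)-a_0\|_y\le Ce^{R|y|}\big(\Lambda(y)t+\sqrt t\,\big)e^{\Lambda(y)t}. \tag{17}$$

For large times we need a better bound. If $\zeta\in\mathbb R^d+iy\theta$ and $\rho^2=\zeta\cdot\zeta$, then
$$2(\operatorname{Im}\rho)^2=|\zeta\cdot\zeta|-\operatorname{Re}(\zeta\cdot\zeta)\le2y^2 .$$
By Plancherel's theorem, $\|S_t\varphi\|_y\le e^{\lambda(y)t}\|\varphi\|_y$. Moreover,
$$\|Kg(a)\|_y\le\|k\|_y\,\|e^{y\theta\cdot x}g(a)\|_{L^1},\qquad\|e^{y\theta\cdot x}g(a)\|_{L^1}\le C\|a\|\,\|a\|_y .$$
We insert this into Duhamel's formula for $\partial_ta=Ba+u+\mu Kg(a)$. Since $\lambda(y)>0$ and $\|a(t)\|$ is integrable, Gronwall's inequality gives $\|a(t)\|_y\le C_ye^{\lambda(y)t}$. Consequently

$$\|e^{y\theta\cdot x}g(a(t))\|_{L^1}\le C_ye^{(\lambda(y)+\omega)t}, \tag{18}$$

where $C_y$ is locally bounded in $y\in\mathbb R$.

*b) Continuation along the curve.* Put $b(\zeta)=\beta(\zeta\cdot\zeta)-\alpha$ and $G(t;\zeta)=\widehat{g(a(t))}(\zeta)$, and consider
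$$F(\zeta)=\hat a_0(\zeta)+\int_0^\infty e^{-tb(\zeta)}\Big(\hat u(t;\zeta)+(b(\zeta)+\alpha)\,G(t;\zeta)\Big)dt .$$
On the real set $\{b>0\}$, this function is continuous and equals $\lim_{T\to\infty}e^{-Tb}\hat a(T)$. It vanishes there, by Plancherel's theorem and Fatou's lemma.

By (18), the map $\rho\mapsto F(\rho\theta)$ is holomorphic on the open set
$$\big\{\rho:\operatorname{Re}b(\rho\theta)>\max\big(0,\lambda(\operatorname{Im}\rho)+\omega\big)\big\}.$$
As $\omega<0$, this set contains the whole curve of Lemma IV.1, which starts on the real axis. Hence $F(\rho_y\theta)=0$ for all $y\ge0$. At $\zeta=\rho_y\theta$, we can rewrite this identity as

$$-\widehat{f(a_0)}=\frac{\alpha}{b}\,G(0)+\int_0^\infty e^{-tb}\Big(\hat u(t)+(b+\alpha)\big(G(t)-G(0)\big)\Big)dt . \tag{19}$$

*c) The limit $y\to\infty$.* Write $\lambda=\lambda(y)$ and $\Lambda=\Lambda(y/2)$. For large $y$ we have $\Lambda\le Cy^2e^{y^2/8}\le\lambda/4$ and $|b+\alpha|\le Cy^2\lambda$.

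By (17) and the boundedness of $a$, we have $\|a(t)-a_0\|\le C\sqrt t$ for all $t$. Inside $\mathbb B_R$ we use the Lipschitz bound for $g$. Outside, where $a_0=0$, we use the quadratic bound. This gives
$$|G(t)-G(0)|\le Ce^{Ry}\sqrt t+C\|a(t)-a_0\|_{y/2}^2\le Ce^{Ry}\Big(\sqrt t+(\Lambda^2t^2+t)e^{2\Lambda t}\Big).$$
Since $\operatorname{Re}b=\lambda\ge ce^{y^2/2}$, identity (19) yields, for all large $y$,
$$\big|\widehat{f(a_0)}(\rho_y\theta)\big|\le Cy^2e^{Ry}\big(\lambda^{-1/2}+\Lambda^2\lambda^{-2}\big)\le e^{-y^2/5}.$$
The function $f(a_0)$ has compact support. Applying (3) to the arcs $L/4\le y\le L/2$ shows that $\widehat{f(a_0)}$ vanishes on $\mathbb C\theta$. As $\theta$ was arbitrary, $f(a_0)=0$, and so $a_0=0$. ∎

## V. Examples

The table applies Theorems III.3 and III.4 to recursively defined radii with $r_1$ large. It lists the nonzero focal states of (2) that are $\omega$-stabilizable.

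| $r_{n+1}$ | Without delay | With delay $\tau>0$ |
|---|---|---|
| $2r_n$ or $r_n^2$ | all | all, for every $\tau$ |
| $r_n^2\log r_n$ | all | all if $\tau<c_-$; none if $\tau>c_+$ |
| $r_n^3$ or $\exp(7r_n^2)$ | all | none |
| $\exp\big(8(r_n-R_0)^2\big)$, $R_0>0$ | all with support in $\mathbb B_{R_0}$; no nonnegative state reaching beyond $\overline{\mathbb B_{R_0}}$ | none |
| $\exp(9r_n^2)$ | none | none |

All these control sets have density zero, so none of them is thick. The entries do not change if finitely many shells are removed or a bounded set is added, because the proofs use only distant shells and gaps. In the fourth row, the protected ball is thus determined by the behavior of $E$ at infinity.

The simulations in [5] use a Mexican hat of width $64$. For this kernel on the whole line, rescaling turns the threshold without delay into $\log r_{n+1}\sim r_n^2/512$.

## VI. Discussion

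Stabilizing a known focus requires a very different geometry from stabilizing all states by a feedback. For the linearized field with a kernel of Gaussian type, thickness can be replaced by shells whose radii grow like a tower of exponentials. This includes the strong-coupling range $\mu\kappa^*\ge2\alpha$, which is not covered in [5]. Infinitely many shells are nevertheless necessary, however small the perturbation and however weak the instability.

The constant $8$ reflects both the Gaussian tail of the kernel and the requirement of finite energy. If impulses were allowed, a state supported in $E$ could be erased at time zero. The obstruction also uses the continuum of unstable frequencies on $\mathbb R^d$. On a large torus there are only finitely many unstable modes, and we expect the obstruction to appear instead as growth of the control cost with the size of the domain.

Several questions remain open. The constants in Theorem III.4 do not match, so the critical delay is determined only up to a structural factor. Our positive results are open-loop and linear, and we do not know whether sparse shells stabilize small focal states of (1). Theorem IV.2 excludes exponential decay, but not slower convergence to rest. Finally, for $d\ge2$ the construction needs shells that enclose the focus completely. It would be interesting to find the threshold when each shell is replaced by a ring of separate discs.

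## References

[1] S. Amari, "Dynamics of pattern formation in lateral-inhibition type neural fields," *Biol. Cybern.*, vol. 27, pp. 77–87, 1977.

[2] P. N. Taylor et al., "A computational study of stimulus driven epileptic seizure abatement," *PLOS One*, vol. 9, e114316, 2014.

[3] Y. Wang et al., "Mechanisms underlying different onset patterns of focal seizures," arXiv:1609.07068.

[4] C. Tamekue and S. Ching, "Control of neural field equations with step-function inputs," arXiv:2510.22022.

[5] C. Bombach and M. Ragni, "Stabilizability of neural fields from thick subsets," arXiv:2607.26883.

[6] M. Egidi, D. Gallaun, C. Seifert, and M. Tautenhahn, "Sufficient criteria for stabilization properties in Banach spaces," *Integral Equations Operator Theory*, vol. 96, art. 13, 2024.

[7] P. Alphonse and J. Martin, "Stabilization and approximate null-controllability for a large class of diffusive equations from thick control supports," *ESAIM Control Optim. Calc. Var.*, vol. 28, art. 16, 2022.

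[8] S. Huang, G. Wang, and M. Wang, "Characterizations of stabilizable sets for some parabolic equations in $\mathbb R^n$," *J. Differential Equations*, vol. 272, pp. 255–288, 2021.

[9] G. Lebeau and L. Robbiano, "Contrôle exact de l'équation de la chaleur," *Comm. Partial Differential Equations*, vol. 20, pp. 335–356, 1995.

[10] S. Micu and E. Zuazua, "On the lack of null-controllability of the heat equation on the half-line," *Trans. Amer. Math. Soc.*, vol. 353, pp. 1635–1659, 2001.

[11] J. Dardé and S. Ervedoza, "Backward uniqueness results for some parabolic equations in an infinite rod," *Math. Control Relat. Fields*, vol. 9, 2019.

[12] P. Cannarsa, P. Martinez, and J. Vancostenoble, "Null controllability of the heat equation in unbounded domains by a finite measure control region," *ESAIM Control Optim. Calc. Var.*, vol. 10, pp. 381–408, 2004.

[13] A. Koenig, "Lack of null-controllability for the fractional heat equation and related equations," *SIAM J. Control Optim.*, vol. 58, 2020.

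[14] J. S. Freudenberg and D. P. Looze, "A sensitivity tradeoff for plants with time delay," *IEEE Trans. Automat. Control*, vol. 32, pp. 99–104, 1987.

[15] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[16] B. Ya. Levin, *Distribution of Zeros of Entire Functions*, rev. ed. American Mathematical Society, 1980.

[17] W. Arendt, C. J. K. Batty, M. Hieber, and F. Neubrander, *Vector-valued Laplace Transforms and Cauchy Problems*, 2nd ed. Birkhäuser, 2011.
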